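# Convergence of the Trace-Normalized Algorithm for SIRV Covariance Matrices: PSPACE-Hardness and Exponential Lower Bounds Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance matrix of a Spherically Invariant Random Vector (SIRV) can be estimated by iterating the likelihood equation and rescaling the trace after each step. Chitour and Pascal proved that this scheme converges when the logarithm of the texture has a smooth, strictly log-concave density. We fix any continuous positive texture density for which log-concavity fails, and start the scheme from the normalized sample covariance matrix. First, we prove that it is PSPACE-hard to decide whether the scheme converges on a given sample in general position. Second, in every large dimension $m$, we construct samples of polynomial size on which it converges only after $2^{\Omega(m)}$ steps of relative size at least $1/m$, and others on which every step has at least that size. These are worst-case samples, and their behavior survives inverse polynomial perturbations. The rescaling is responsible: without it, the constructed samples give a step smaller than $1/m$ within polynomially many iterations.**

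***Index Terms*—SIRV model, Fixed Point estimate, trace normalization, iteration lower bound, PSPACE-hardness.**

## I. Introduction

Adaptive radar detection in impulsive clutter often models the noise as a SIRV, that is, as a Gaussian vector with a random power called the texture. Gini and Greco [2] proposed to estimate its covariance matrix by a fixed point iteration in which the trace is reset to the dimension $m$ at every step. Following the study of deterministic textures in [3], Chitour and Pascal [1] proved that this algorithm has a unique fixed point, which attracts every initial condition. Their Hypothesis $(P1)$ amounts to strict log-concavity of the density of the log-texture.

The same kind of convexity underlies the theory of $M$-estimates of scatter [4], [5], [6] and the running time bounds for Tyler's estimate [7]. Recently, Yi and Tyler [8] obtained convergent algorithms for geodesically convex penalized and constrained problems. They also gave a numerical example in which a penalized fixed point iteration does not converge. None of these results describes the trace-normalized algorithm for a non-convex likelihood. That case already occurs for K-distributed clutter with rare spikes (Remark II.1).

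One cannot expect uniqueness in that case, but one could hope to keep convergence. The un-normalized iteration is an EM algorithm, so it increases the likelihood for every texture, and the normalization changes only one scalar per step. One could at least hope for an efficient test which recognizes the samples on which the algorithm converges, or for a polynomial bound on the number of iterations for those samples.

We show that none of this is possible (for the test, unless P = PSPACE). For every continuous positive texture density violating log-concavity, the algorithm can simulate an arbitrary computation with memory proportional to $m$, and it converges exactly when that computation halts. We know of no earlier hardness result, or lower bound exponential in the dimension, for this algorithm.

Several ideas come from other fields. PSPACE-hardness of predicting a numerical method is known for $k$-means [9] and online gradient descent [10]. The closest construction is that of Šíma and Orponen [11], who simulate space-bounded machines by symmetric continuous-time Hopfield networks. Those networks dissipate an energy, whereas here the normalization sustains the motion indefinitely. Fiedler and Poláčik [12] showed that one nonlocal term can give complicated dynamics to a gradient reaction-diffusion equation. The use of a three-phase clock to direct information through symmetric couplings goes back to the parametron [13]. Our task is to obtain such a device from a fixed texture, by choosing only the data.

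Section II fixes the framework and Section III states the results. Section IV describes the argument, which is carried out in Section V. The auxiliary propositions are proved in Appendix A.

## II. Problem formulation

A SIRV has the form $\mathbf c=\sqrt\tau\,\mathbf x$, where $\mathbf x$ is a centered complex Gaussian $m$-vector and $\tau>0$ is an independent variable with Probability Density Function (PDF) $p_\tau$.

*1) Notations:* We write $|\mathbf M|$ for the determinant, $\|\mathbf M\|$ for the Frobenius norm and $(\mathbf e_a)$ for the canonical basis. A *sample* is a tuple $\mathbf C=(\mathbf c_1,\dots,\mathbf c_K)$ of vectors of $\mathbb C^m$ with $K>m$. As in [1], we consider the hypothesis

$$(H1):\quad\text{any $m$ vectors of $\mathbf C$ with distinct indices are linearly independent.}$$

Set $h_m(q)=\int_0^\infty\tau^{-m}e^{-q/\tau}p_\tau(\tau)\,d\tau$ and $c_m=h_{m+1}/h_m=-h_m'/h_m$. For $\mathbf M$ Hermitian positive definite, let

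$$f_{\mathbf C}(\mathbf M)=\frac1K\sum_{k=1}^Kc_m(\mathbf c_k^H\mathbf M^{-1}\mathbf c_k)\,\mathbf c_k\mathbf c_k^H,\qquad g_{\mathbf C}(\mathbf M)=\frac{m\,f_{\mathbf C}(\mathbf M)}{\operatorname{Tr}f_{\mathbf C}(\mathbf M)}.$$

The algorithm under study is

$$\mathbf M_{n+1}=g_{\mathbf C}(\mathbf M_n),\qquad \mathbf M_0=\frac{m\sum_k\mathbf c_k\mathbf c_k^H}{\sum_k\|\mathbf c_k\|^2}.\tag{1}$$

The relative size of its $n$th step is

$$r_n=\|\mathbf M_n^{-1/2}\mathbf M_{n+1}\mathbf M_n^{-1/2}-\mathbf I_m\|.$$

Convergence always means convergence to a positive definite matrix. It implies $r_n\to0$.

*2) Hypotheses on the texture:* Define $\psi(t)=-\ln\big(e^tp_\tau(e^t)\big)$, so that $e^{-\psi}$ is the PDF of $\ln\tau$. Hypothesis $(P1)$ of [1] asks that $p_\tau$ be $C^1$ and that $P(\tau)=\tau p_\tau'(\tau)/p_\tau(\tau)$ be strictly decreasing. Since $\psi'(t)=-1-P(e^t)$, this means that $\psi$ is strictly convex. We work under the hypothesis

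$$(NC):\quad p_\tau\text{ is continuous and positive on }(0,\infty),\text{ and }\psi\text{ is not convex.}$$

**Remark II.1**
*Let $p_\tau(\tau)\propto\tau^{\nu-1}(e^{-a\tau}+\delta e^{-b\tau})$, with $\nu>0$, $a>b>0$ and $0<\delta<1$. This is a gamma texture contaminated by a stronger one. At $e^t=\tau=\ln(1/\delta)/(a-b)$, one finds*
$$\psi''(t)=\tau(a+b)/2-\tau^2(a-b)^2/4.$$
*Hence $(NC)$ holds for every sufficiently small $\delta>0$.*

## III. Statement of the main results

### A. Lower bounds

**Theorem III.1 (Hardness and number of iterations)**
*Fix a PDF $p_\tau$ verifying $(NC)$.*

*(a) Given $m$ and a sample of vectors of $\mathbb Q^m$ verifying $(H1)$, it is PSPACE-hard to decide whether (1) converges. It is also PSPACE-hard to decide whether $r_n<1/m$ for some $n$.*

*(b) There exists $c>0$ such that, for every large $m$, some sample verifying $(H1)$, with $K\le m^{O(1)}$, makes (1) converge while $r_n\ge1/m$ for all $n\le2^{cm}$.*

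*(c) For every large $m$, some sample verifying $(H1)$, with $K\le m^{O(1)}$, gives $r_n\ge1/m$ for all $n$.*

**Remark III.1**
*Among positive $C^1$ PDFs, those satisfying neither $(P1)$ nor $(NC)$ have $P$ nonincreasing and nonconstant. For them, the integral formula in [1, Appendix A] still shows that $qc_m(q)$ has a positive derivative, which is the only use made there of $(P1)$. Within this class, $(NC)$ therefore cannot be weakened.*

### B. The simulation theorem

An *automaton* consists of a finite alphabet $\Sigma$, a rule $F:\Sigma^3\to\Sigma$ and a symbol $\star\in\Sigma$. A *word* is an element $X\in\Sigma^{\mathbb Z/N\mathbb Z}$ with $N\ge3$ and $X_1\ne\star$. Its evolution and its halting time are

$$X^0=X,\qquad X^{k+1}_j=F(X^k_{j-1},X^k_j,X^k_{j+1}),\qquad \mathcal T(X)=\inf\{k:X^k_1=\star\}.$$

**Theorem III.2**
*Fix a PDF verifying $(NC)$ and an automaton. There exist an integer $C$ and an algorithm with the following property. Given a word $X$ of length $N$ and an integer $m\ge CN$, it outputs in time $m^{O(1)}$ a sample of $K\le m^C$ vectors of $\mathbb Q^m$, verifying $(H1)$, such that*

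*(i) $r_n\ge1/m$ for every $n<\mathcal T(X)$;*

*(ii) if $\mathcal T(X)<\infty$, then (1) converges.*

*Both items remain true if each $\mathbf c_k$ is moved by at most $m^{-C}$ in $\mathbb C^m$, and the resulting $\mathbf M_0$ is then moved by at most $m^{-C}$ among Hermitian matrices of trace $m$.*

The samples are real, so the results cover both the real and the complex settings of [1].

### C. The role of the normalization

The next statement follows from the classical EM inequality. It shows that the non-convexity of the likelihood does not by itself explain Theorem III.1.

**Proposition III.1**
*For every texture PDF and every sample verifying $(H1)$, one has $r_n\to0$ if $g_{\mathbf C}$ is replaced in (1) by $f_{\mathbf C}$ or by $f_{\mathbf C}/|f_{\mathbf C}|^{1/m}$. On the samples output in Theorem III.2, the iteration of $f_{\mathbf C}$ gives $r_n<1/m$ for some $n\le m^{O(1)}$.*

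## IV. Proofs outline

Constants may depend on the texture and on the automaton. They never depend on $X$, $N$ or $m$.

### A. Derivation of Theorem III.1

A one-tape Turing machine working between end markers is an automaton: each symbol records a tape letter and, where the head is present, the state. We let the machine accept by writing $\star$ in the first cell.

Truth of quantified Boolean formulas is PSPACE-complete [14]. Take a polynomial space machine for this problem which loops when it rejects, and apply Theorem III.2 with $m=CN$. True formulas give convergence, and false ones give $r_n\ge1/m$ for all $n$. This proves (a).

For (b), take $N=\lfloor m/C\rfloor$ and a binary counter which accepts on overflow. For (c), take a rule which never writes $\star$. ∎

### B. Proof outline of Theorem III.2

We first describe the weights in large dimension. Let

$$k_m(v)=\frac{m^m}{(m-1)!}e^{m(v-e^v)},\qquad\psi_m=-\ln(k_m*e^{-\psi}),\qquad\gamma_m(t)=e^tc_m(me^t).$$

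**Proposition IV.1**
*One has $\gamma_m=1+\psi_m'/m$. If $p_\tau$ is continuous and positive, then, uniformly on compact sets, $\psi_m\to\psi$ and $\psi_m^{(j)}=o(m^{j/2})$ for each $j\ge1$.*

We shall split the coordinates into blocks and choose data for which matrices that are scalar on each block are preserved. By Proposition IV.1, the logarithms of these scalars move by steps of order $1/m$, and so follow a differential equation. The data provide symmetric positive couplings, which become nearly one-directional between blocks of very different sizes. Hypothesis $(NC)$ provides bistability. The normalization provides a single negative feedback.

The next proposition shows that these ingredients suffice to compute. An *$\eta$-solution* of a vector field $Z$ is a Lipschitz curve satisfying $\|\dot\xi-Z(\xi)\|_\infty\le\eta$ almost everywhere.

**Proposition IV.2**
*Fix an automaton. There exist $c_0,\eta>0$ and, for every word $X$, a vector field $Z$ on $\mathbb R^{\mathcal V}$, compact boxes $\mathcal Q_\infty\subset\mathcal Q$, an interior point $\xi^0$ of $\mathcal Q$ and weights $\pi_i>0$, with the following properties.*

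*(a) The ordered set $\mathcal V$ consists of a fixed number of control variables, starting with $w$ and $s$, then $O(N)$ gates, and last a flag $z_\star$. Both $s$ and $z_\star$ vanish at $\xi^0$. With $\tilde\xi=\xi-\xi^0$,*

$$Z_i(\xi)=Z_i(\xi^0)+\sum_jA_{ij}\tilde\xi_j-\lambda_i\tilde\xi_i^3-\mathbb 1_{i=w}\,(s+10z_\star).\tag{2}$$

*Here $\lambda_i\ge0$, $\lambda_w=0$, $\lambda_s>0$, and the gates and the flag share one positive value of $\lambda_i$. For $i\ne j$, one has $A_{ij}\ge0$. If $i$ and $j$ are gates, $A_{ij}=A_{ji}$; otherwise $A_{ij}=0$ when $j$ comes after $i$. Each row of $A$ has $O(1)$ nonzero entries. All numerical data lie in a finite set independent of $X$, and are assigned from $X$ in polynomial time.*

*(b) On each face of $\mathcal Q$, the inward normal component of $Z$ is at least $c_0$.*

*(c) On $\mathcal Q_\infty$, one has $\pi_i\partial_iZ_i+\sum_{j\ne i}\pi_j|\partial_jZ_i|\le-c_0$ for every $i$.*

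*(d) Let $\xi:[0,\infty)\to\mathcal Q$ be an $\eta$-solution with $\|\xi(0)-\xi^0\|_\infty\le\eta$. Then $\max(|Z_w|,|Z_s|)\ge c_0$ at $\xi(t)$ for all $t<c_0\mathcal T(X)$. If $\mathcal T(X)<\infty$, then $\xi(t)\in\mathcal Q_\infty$ for all large $t$.*

In Section V we realize (2) by a weighted sample, with a normalization that reads only one block. We then show that the block-scalar matrices attract nearby matrices. This lets us pass to an ordinary sample and to the trace.

## V. Proof of Theorem III.2

### A. Choice of the amplitudes

Let $\varphi(v)$ be the PDF proportional to $(r^2-v^2)_+^6$, and set $\Psi(t)=\int\psi(t+v)\varphi(v)\,dv$. This function is $C^5$. It tends pointwise to $\psi$ as $r\to0$, so we can fix a rational $r>0$ for which $\Psi$ is not convex.

**Lemma V.1**
*There exist $t_-<t_*<t_+$ such that $-\Psi''$ has a local maximum $\kappa>0$ at $t_*$, and $-\Psi''(t_\pm)<\kappa$.*

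*Proof of Lemma V.1:* Pick $\bar t$ with $\Psi''(\bar t)<0$. By Jensen's inequality, $e^{-\Psi}$ is integrable. Hence $\Psi''\le\Psi''(\bar t)$ cannot hold on a half-line, and there are $t_-<\bar t<t_+$ with $\Psi''(t_\pm)>\Psi''(\bar t)$. Let $t_*$ maximize $-\Psi''$ on $[t_-,t_+]$. ∎

Add two indices to $\mathcal V$: a *ground* $G$, placed first, and a *reference* $0$, placed last. Choose $\vartheta\in(0,1)$ with $\vartheta e^{t_-}+(1-\vartheta)e^{t_+}=e^{t_*}$. Define

$$\varphi_i(t)=\varphi(t-t_*)\quad(i\ne G),\qquad\varphi_G(t)=\vartheta\varphi(t-t_-)+(1-\vartheta)\varphi(t-t_+),$$

$$\sigma_i(x)=-\int\big(\psi(t-x)-\psi(t)\big)\varphi_i'(t)\,dt.$$

Then

$$\int e^t\varphi_i(t)\,dt\ \text{ does not depend on }i.\tag{3}$$

For $i\ne G$, one has $\sigma_i(x)=\Psi'(t_*-x)-\Psi'(t_*)$. Lemma V.1 therefore gives expansions, which may be differentiated once,

$$\sigma_i(x)=\kappa x-\kappa_3x^3+O(x^4)\quad(i\ne G),\qquad\sigma_G(x)=\kappa_Gx+O(x^2),\tag{4}$$

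with $\kappa_3\ge0$ and $\kappa_G<\kappa$. The couplings will involve the function

$$\Theta(x)=\frac{50}9\Big(\frac{9e^x}{9e^x+1}+\frac{e^x}{e^x+9}-1\Big)=\frac{50\sinh x}{41+9\cosh x}=x+\frac{23}{300}x^3+O(x^5).\tag{5}$$

Put $\kappa'=\kappa_3+\frac{23}{300}\kappa>0$.

### B. Choice of the couplings

Extend $Z$ by a variable $\xi_G$, with $\xi_G^0=0$ and

$$Z_G=-(\kappa-\kappa_G)\xi_G-s-10z_\star.$$

Add the constraint $|\xi_G|\le\bar\xi$ to both boxes, and add a weight $\pi_G$. For large constants $\bar\xi$ and $\pi_G$, Items (b) and (c) of Proposition IV.2 hold for the extended field. We keep the names $\mathcal Q$ and $\mathcal Q_\infty$.

For a function $E$ on $\mathcal Q$, write $[E]=\sup_{\mathcal Q}(|E|+\sum_j|\partial_jE|)$. Fix $\eta'>0$ with

$$8\eta'\max(1,\max_i\pi_i)\le\min(\eta,c_0).$$

Given a small $\epsilon>0$, let $d_G=\epsilon^4$ and $d_w=\epsilon^2$. Let $d_i=\epsilon\sqrt{\lambda_i/\kappa'}$ if $\lambda_i>0$, and $d_i=\epsilon^{3/2}$ for the other $i\in\mathcal V$. We use the variables

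$$x_i=d_i(\xi_i-\xi_i^0)\quad(i\ne0),\qquad x_0=0.\tag{6}$$

**Lemma V.2**
*Take $\epsilon$ small enough, then an integer $R\ge3$ large enough, then $C$ large enough. For $m\ge CN$, there exist integers $m_i\ge R$ with sum $m$, numbers $\beta_i=O(1)$, and numbers $\chi_{ij}=\chi_{ji}\ge0$ with $\sum_j\chi_{ij}/m_i=O(1)$, such that the functions*

$$U_i(x)=\beta_i+\sigma_i(x_i)+\sum_{j\ne i}\frac{\chi_{ij}}{m_i}\Theta(x_j-x_i)$$

*satisfy*

$$\Big[\frac{U_i-U_0}{\epsilon^2d_i}-Z_i\Big]\le\eta'\quad(i\in\mathcal V),\qquad\Big[\frac{U_G-U_0}{d_G}-Z_G\Big]\le\eta'.$$

*Proof of Lemma V.2:* We first ignore the symmetry requirement. For distinct $i,j\in\mathcal V$, set

$$\alpha_{ij}=\epsilon^2A_{ij}\frac{d_i}{d_j},\qquad\alpha_{iG}=\kappa-\epsilon^2A_{ii}-\sum_{j\in\mathcal V\setminus\{i\}}\alpha_{ij},\qquad\beta_i=\epsilon^2d_iZ_i(\xi^0).$$

Set also $\alpha_{0G}=\kappa$, $\alpha_{0s}=\epsilon^4/d_s$ and $\alpha_{0\star}=10\epsilon^4/d_\star$. All remaining $\alpha_{ij}$ and $\beta_i$ are zero.

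For $i,j\in\mathcal V$, we have $\epsilon^2\le d_i=O(\epsilon)$, hence $\alpha_{ij}=O(d_i)$ and $\alpha_{iG}=\kappa+O(\epsilon)>0$. Let $\hat U_i$ be defined as $U_i$, with $\alpha_{ij}$ in place of $\chi_{ij}/m_i$. Expansions (4) and (5) give

$$\hat U_0=\kappa x_G+\epsilon^4(s+10z_\star)+O(\epsilon^6),\qquad\hat U_G=\kappa_Gx_G+O(\epsilon^8),$$

$$\hat U_i=\epsilon^2d_i\Big(Z_i(\xi^0)+\sum_jA_{ij}\tilde\xi_j\Big)-\kappa'x_i^3+\kappa x_G+O\Big(\epsilon^5+\epsilon d_i^3+\epsilon^3\sum_{j\in\mathcal V}\alpha_{ij}\Big)$$

for $i\in\mathcal V$. The remainders are measured in $[\,\cdot\,]$, and the last one is $O(\epsilon^3d_i)$. Consequently,

$$\frac{\hat U_i-\hat U_0}{\epsilon^2d_i}=Z_i(\xi^0)+\sum_jA_{ij}\tilde\xi_j-\frac{\kappa'd_i^2}{\epsilon^2}\tilde\xi_i^3-\frac{\epsilon^2}{d_i}(s+10z_\star)+O(\epsilon)=Z_i+O(\epsilon^{1/2}).$$

Likewise, $(\hat U_G-\hat U_0)/d_G=Z_G+O(\epsilon^2)$. Fix $\epsilon$ so that these errors are at most $\eta'/2$ and $|x_i|\le1/2$ on $\mathcal Q$.

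We now choose the sizes. Let $m_0=R$ and $m_\star=R^2$, and give each gate the size $R^3$. Give the control variables, from last to first, the sizes $NR^4,NR^5,\dots$. The ground receives all remaining coordinates; for $C$ large, $m_G\ge Rm_w$.

When $j$ precedes $i$, put $\chi_{ij}=\chi_{ji}=m_i\alpha_{ij}$. For two gates, this reproduces both $\alpha_{ij}$ and $\alpha_{ji}$. Hence

$$U_j-\hat U_j=\sum_i\frac{m_i}{m_j}\alpha_{ij}\Theta(x_i-x_j),$$

where $i$ runs over the indices after $j$ such that $i$ and $j$ are not both gates. Their sizes add up to $O(m_j/R)$. Thus $[U_j-\hat U_j]=O(1/R)$, and it suffices to take $R$ large. ∎

### C. A weighted sample

Split the $m$ coordinates into blocks of sizes $m_i$, and put

$$\mu_i=\beta_i+\int\psi\varphi_i'-\frac{50}9\sum_j\frac{\chi_{ij}}{m_i}=O(1).$$

For $m$ large, define a positive measure $\mathcal W$ on $\mathbb R^m$ as the sum of two families.

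1. For each block $i$, each pair $a<b$ in that block and each sign, take the vectors $\sqrt{me^t/2}\,(\mathbf e_a\pm\mathbf e_b)$ with weight $\dfrac{1+\mu_i/m}{m_i-1}\varphi_i(t)\,dt$.
2. For each ordered pair of distinct blocks $(i,j)$, each $a$ in block $i$, each $b$ in block $j$ and each sign, take $\sqrt m\,(3\mathbf e_a\pm\mathbf e_b)$ with weight $\dfrac{25\chi_{ij}}{9m\,m_im_j}$.

The total mass is $O(m)$. With $q=\mathbf c^H\mathbf M^{-1}\mathbf c$, define

$$f_{\mathcal W}(\mathbf M)=\frac1m\int c_m(q)\,\mathbf c\mathbf c^Hd\mathcal W=\int\gamma_m\Big(\ln\frac qm\Big)\frac{\mathbf c\mathbf c^H}q\,d\mathcal W,\qquad\Phi(\mathbf M)=\frac{f_{\mathcal W}(\mathbf M)}{\operatorname{tr}_0f_{\mathcal W}(\mathbf M)},$$

where $\operatorname{tr}_i$ is the mean of the diagonal entries in block $i$.

Write $\mathbf M=\operatorname{diag}(e^{x_i}\mathbf I_{m_i})+\mathbf Q$, with $\operatorname{tr}_i\mathbf Q=0$ for all $i$. We use the coordinates $(\xi,Y)$, where $\xi$ is obtained from $(x_i)_{i\ne0}$ by (6), and $Y=(x_0,\mathbf Q)$ carries the Euclidean norm. Accordingly, $\Phi=(\Phi_1,\Phi_2)$. Let $\delta_i=\epsilon^2/m$ for $i\in\mathcal V$, and $\delta_G=1/m$.

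**Lemma V.3**
*For $m$ large and $\xi\in\mathcal Q$,*

$$\Phi_1(\xi,0)_i=\xi_i+\delta_i\big(Z_i(\xi)+E_i(\xi)\big),\qquad[E_i]\le2\eta',\tag{7}$$

$$\Phi_2(\xi,0)=0,\qquad\|\partial_Y\Phi_2(\xi,0)\|_{\rm op}\le2/3.\tag{8}$$

*Moreover, the matrix $\int\mathbf c\mathbf c^Hd\mathcal W$, normalized by $\operatorname{tr}_0$, has coordinates $(\xi,0)$ with $\|\xi-\xi^0\|_\infty=O(1/m)$.*

*Proof of Lemma V.3:* Let $\mathbf M$ be block-scalar. The two signs cancel all off-diagonal terms, and the coordinates of a block play identical roles. Hence $f_{\mathcal W}(\mathbf M)$ is block-scalar. Its value on block $i$ is $e^{x_i}$ times

$$\Big(1+\frac{\mu_i}m\Big)\Big(1+\frac1m\int\psi_m'(t-x_i)\varphi_i(t)\,dt\Big)+\frac1m\sum_j\frac{\chi_{ij}}{m_i}\Big(\Theta(x_j-x_i)+\frac{50}9+o(1)\Big).$$

For the second family, we used that $\gamma_m\to1$ locally in $C^1$, and that the two fractions in (5), at $x=x_j-x_i$, are the shares of coordinate $a$ in $q$.

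Integrate by parts and apply Proposition IV.1. The expression becomes $1+(U_i+o(1))/m$, with a remainder that tends to zero in $[\,\cdot\,]$, uniformly in $i$. Therefore $\Phi$ sends $x_i$ to $x_i+(U_i-U_0+o(1))/m$, and Lemma V.2 gives (7).

The invariance of block-scalar matrices also shows that $\Phi_2$ and $\partial_{x_0}\Phi_2$ vanish at $Y=0$. For the derivative in $\mathbf Q$, we use

$$Df_{\mathcal W}(\mathbf M)\mathbf Q=\int(\gamma_m-\gamma_m')\Big(\ln\frac qm\Big)\,\frac{\mathbf c^H\mathbf M^{-1}\mathbf Q\mathbf M^{-1}\mathbf c}{q^2}\,\mathbf c\mathbf c^H\,d\mathcal W.$$

On block $i$, the first family contributes a scalar $1+o(1)$ times the positive semidefinite operator

$$\mathbf Q\mapsto\frac1{m_i-1}\sum_{\mathbf u}(\mathbf u^\top\mathbf Q\mathbf u)\,\mathbf u\mathbf u^\top,\qquad\mathbf u=\frac{\mathbf e_a\pm\mathbf e_b}{\sqrt2}.$$

Since $\operatorname{tr}_i\mathbf Q=0$, its quadratic form is

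$$\frac{m_i-2}{2(m_i-1)}\sum_aQ_{aa}^2+\frac1{m_i-1}\sum_{a\ne b}(\operatorname{Re}Q_{ab})^2\le\frac12\sum_{a,b}|Q_{ab}|^2,$$

where $a$ and $b$ range over the block.

For the second family, put $\mathbf v=\mathbf M^{-1/2}\mathbf c/\sqrt q$ and $\mathbf R=\mathbf M^{-1/2}\mathbf Q\mathbf M^{-1/2}$. The integral of $\mathbf v\mathbf v^H$ over this family is diagonal, with entries $O(1/m)$. Thus

$$\int(\mathbf v^H\mathbf R\mathbf v)^2\le\int\mathbf v^H\mathbf R^2\mathbf v=O(\|\mathbf R\|^2/m).$$

As the spectrum of $\mathbf M$ lies in $[1/2,2]$, this family contributes an operator of norm $O(1/m)$. The normalizing factor is $1+O(1/m)$, and differentiating it adds only a block-scalar term. This proves (8).

Finally, $\frac1m\int\mathbf c\mathbf c^Hd\mathcal W$ is block-scalar, with values $\int e^t\varphi_i+O(1/m)$. The last assertion follows from (3). ∎

The numbers $t_*$, $t_\pm$, $\vartheta$, $\alpha_{ij}$ and $\beta_i+\int\psi\varphi_i'$ form a finite list independent of $X$ and $m$. We replace them by close rationals, keeping zeros and equalities. The row sums of the couplings are bounded, so the effect is uniformly small. Then (8) is unchanged, (7) holds with $3\eta'$, and the initial point is interior to $\mathcal Q$ by a fixed margin and within $\eta'$ of $\xi^0$. In particular, no computability assumption on $p_\tau$ is needed.

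### D. Stability under perturbations

Let $\Omega=\mathcal Q\times\{\|Y\|\le\rho\}$ and $\|\xi\|_\pi=\max_i|\xi_i|/\pi_i$. On the support of $\mathcal W$, the ratio $\|\mathbf c\|^2/m$ stays in a fixed compact subset of $(0,\infty)$. By Proposition IV.1 with $j\le3$, the integrand of $f_{\mathcal W}$ has derivatives of order at most two in $(\mathbf M,\mathbf c)$ bounded by $m^{O(1)}$, for $\mathbf M\in\Omega$ and $\mathbf c$ near that support.

Hence, for $\rho$ below a fixed negative power of $m$, the first two derivatives of $\Phi$ on $\Omega$ are bounded by some $\Gamma=m^{C_1}$, in the norm $\|\xi\|_\pi+\|Y\|$. Take $\rho=m^{-C_2}$ so small that also $\Gamma^2\rho\le m^{-2}$.

**Lemma V.4**
*Let $\tilde\Phi$ be within $\rho^2$ of $\Phi$ in $C^1(\Omega)$. Consider an orbit of $\tilde\Phi$ starting in $\Omega$ with $\|\xi-\xi^0\|_\infty\le\eta$. If $R$ and then $C$ are large enough, this orbit satisfies Items (i) and (ii) of Theorem III.2.*

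*Proof of Lemma V.4:* By (8), we have $\|\tilde\Phi_2\|\le\frac23\rho+(\Gamma+1)\rho^2\le\rho$ on $\Omega$. Also, $\tilde\Phi_1$ has the form (7), with errors bounded by $4\eta'\le\frac12\min(\eta,c_0)$.

For $m$ large, $\xi_i+\delta_iZ_i(\xi)$ is increasing in $\xi_i$. Its extreme values on $\mathcal Q$ are thus taken on the faces, where Item (b) of Proposition IV.2 applies. Hence $\tilde\Phi(\Omega)\subset\Omega$.

Interpolate the coordinates $(\xi_i)_{i\in\mathcal V}$ of the orbit linearly, with time step $\epsilon^2/m$. The field $Z$ is bounded and Lipschitz on $\mathcal Q$ in the sup norm, uniformly in $X$. For $m$ large, we therefore obtain an $\eta$-solution, to which Item (d) applies.

If $n<\mathcal T(X)$, then $n\epsilon^2/m<c_0\mathcal T(X)$. At step $n$, one of $x_w,x_s$ thus moves by at least $c_0\epsilon^4/(2m)$. Both blocks have size at least $R$, and all iterates have their spectrum in $[1/2,2]$. Projecting the step orthogonally onto the block-scalar matrices gives

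$$r_n\ge\frac{c_0\epsilon^4\sqrt R}{8m}.$$

This is at least $1/m$ for $R$ large, which proves (i).

If $\mathcal T(X)<\infty$, the orbit eventually stays in the convex set $\mathcal Q_\infty\times\{\|Y\|\le\rho\}$. At its points with $Y=0$, Item (c) and (7) give $\|\partial_\xi\Phi_1\|_\pi\le1-c_1/m$, for a constant $c_1>0$. At these points, $\partial_\xi\Phi_2=0$. By (8), $D\Phi$ then has norm at most $1-c_1/m$ for the norm $\|\xi\|_\pi+6\Gamma\|Y\|$.

Allowing $\|Y\|\le\rho$ and replacing $\Phi$ by $\tilde\Phi$ changes this bound by $O(\Gamma^2\rho)=O(m^{-2})$. The successive differences of the orbit therefore eventually decrease geometrically. This proves (ii). ∎

### E. End of the proof

Let $\varsigma=m^{-C_3}$, with $C_3$ a large constant. Cut the support of each $\varphi_i$ into $O(1/\varsigma)$ intervals of length at most $\varsigma$, and move the mass of each interval to an endpoint. This turns $\mathcal W$ into a measure with $m^{O(1)}$ atoms. Round their weights to multiples of $1/K_0$, with $K_0=m^{O(1)}$ so large that the total change is at most $\varsigma$.

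Repeating each atom accordingly gives a sample $\tilde{\mathbf C}$ with $m<K\le m^{O(1)}$. The map $f_{\tilde{\mathbf C}}$ is a constant multiple of the map associated with the rounded measure.

Let $\mathbf D$ be diagonal, equal to $\sqrt{m/R}$ on block $0$ and to $\varsigma$ elsewhere. Set $\mathbf c_k=\mathbf D\tilde{\mathbf c}_k$ and $\mathbf M_n=\mathbf D\tilde{\mathbf M}_n\mathbf D$. This congruence preserves $r_n$ and convergence. It transforms (1) into the iteration of

$$\tilde\Phi(\tilde{\mathbf M})=\frac{f_{\tilde{\mathbf C}}(\tilde{\mathbf M})}{\frac1m\operatorname{Tr}\big(\mathbf Df_{\tilde{\mathbf C}}(\tilde{\mathbf M})\mathbf D\big)}.$$

The linear form $\frac1m\operatorname{Tr}(\mathbf D\cdot\mathbf D)$ differs from $\operatorname{tr}_0$ by $O(\varsigma^2)$. By the derivative bounds of Section V-D, $\tilde\Phi$ is within $m^{O(1)}\varsigma$ of $\Phi$ in $C^1(\Omega)$. Similarly, $\tilde{\mathbf M}_0$ is within $m^{O(1)}\varsigma$ of the normalized second moment of $\mathcal W$. The exponents in these two estimates do not depend on $C_3$.

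Both estimates persist if each $\mathbf c_k$ is moved by at most $3\varsigma^2$, and $\mathbf M_0$ by at most $\varsigma^3$. For $C_3$ large, Lemma V.4 applies to all these perturbations.

It remains to obtain rational vectors verifying $(H1)$. Round the $\mathbf c_k$, within $\varsigma^2$, to dyadic vectors with a common denominator. Then add $z(1,k,\dots,k^{m-1})^\top$ to $\mathbf c_k$. Each $m\times m$ minor is a polynomial in $z$ whose leading coefficient is a nonzero Vandermonde determinant. After clearing denominators, its coefficients are integers with $m^{O(1)}$ bits. By Cauchy's bound, its nonzero roots have modulus at least $2^{-m^{O(1)}}$.

The choice $z=2^{-m^{C_4}}$, with $C_4$ large, thus gives $(H1)$ and moves each vector by less than $\varsigma^2$. All the steps take polynomial time. Increasing $C$ completes the proof of Theorem III.2. ∎

## VI. Conclusion

The convergence theorem of [1] does not extend to any continuous positive texture PDF whose log-texture density fails to be log-concave. For each such texture, convergence from the sample covariance matrix is PSPACE-hard to decide, and it may take exponentially many iterations in the dimension. Trace and determinant normalizations behave alike under $(P1)$, as noted in [1, Remark V.1]. Under $(NC)$, only the second guarantees that the steps tend to zero.

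Our samples are adversarial and the constants are large. The results make no claim about typical data drawn from the model, or about other initializations such as $\mathbf I_m$.

## Appendix A: Proofs of the propositions

### A. Proof of Proposition IV.1

The substitution $\tau=e^u$ gives, for $q=me^t$,

$$q^mh_m(q)=(m-1)!\,e^{-\psi_m(t)}.\tag{9}$$

Logarithmic differentiation yields $qc_m(q)=m+\psi_m'(t)$, which is the first assertion.

The function $k_m$ is a PDF. Stirling's formula and differentiation give

$$|k_m^{(j)}(v)|\le C_j\sqrt m\,\big(\sqrt m+m|e^v-1|\big)^je^{-m(e^v-1-v)}.$$

Hence $\int|k_m^{(j)}|=O(m^{j/2})$. Outside any fixed neighborhood of $0$, both the supremum and the integral of $|k_m^{(j)}|$ are exponentially small.

The function $e^{-\psi}$ is continuous and integrable, so $k_m*e^{-\psi}\to e^{-\psi}$ locally uniformly. For $j\ge1$, we have $\int k_m^{(j)}=0$, and therefore

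$$(k_m^{(j)}*e^{-\psi})(t)=\int k_m^{(j)}(v)\big(e^{-\psi(t-v)}-e^{-\psi(t)}\big)dv=o(m^{j/2}),$$

locally uniformly. Since $e^{-\psi}>0$, the chain rule for the logarithm finishes the proof. ∎

### B. Proof of Proposition IV.2

*1) Relays:* A *relay* is a variable obeying $\dot z=\Lambda(3z-z^3+u(t))$, where $u$ is its *drive*. It is *low* if $z\le-1$ and *high* if $z\ge1$. For $u\le2$, let $\zeta_-(u)$ be the root of $z^3-3z=u$ in $(-\infty,-1]$. For $u\ge-2$, let $\zeta_+(u)=-\zeta_-(-u)$.

Assume $|z|\le\bar z$ and fix $\delta>0$. There is a constant $H$, depending only on $\bar z$ and $\delta$, such that the following hold.

- **(R1)** A low relay stays low while $u\le2$. A high relay stays high while $u\ge-2$.
- **(R2)** If $u\ge2+\delta$ during a time $H/\Lambda$, the relay ends high. If $u\le-2-\delta$ during that time, it ends low.
- **(R3)** If a relay is low and $u_1\le u\le u_2\le2$ during a time $H/\Lambda$, it ends in $[\zeta_-(u_1)-\delta,\zeta_-(u_2)+\delta]$. The symmetric statement holds for high relays.

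Indeed, (R1) follows by comparison with the constants $\mp1$. For (R2), $z^3-3z\le2$ on $(-\infty,1]$, so the speed there is at least $\Lambda\delta$. In (R3), the speed toward the stated interval is at least $3\Lambda\delta^2$ outside it.

*2) The circuit:* We use three layers of threshold gates, indexed modulo 3.

- Layer 0 has a gate $(j,a)$ for each position $j$ and each symbol $a$. It stands for the statement $X_j=a$.
- Layer 1 has a gate $(j,a,b,c)$, the conjunction of the gates $(j-1,a)$, $(j,b)$ and $(j+1,c)$ of layer 0.
- Layer 2 has a gate $(j,a')$, the disjunction of the gates $(j,a,b,c)$ with $F(a,b,c)=a'$. It is the only input of the gate $(j,a')$ of layer 0.

Gate $i$ is true when at least $n_i\in\{1,3\}$ of its inputs are true. One passage through the layers performs one step of the automaton. Let $\operatorname{in}(i)$ be the set of inputs of $i$, and $\operatorname{out}(i)$ the set of gates having $i$ as an input. Together these sets have at most $\Delta=O(1)$ elements. The variable of the gate $(1,\star)$ of layer 0 will be denoted $z_{\rm acc}$.

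*3) The clock:* Consider

$$\dot w=-w/2-s,\qquad\dot s=3s-s^3+2w,\tag{10}$$

which is equivalent to $\ddot s+(3s^2-\frac52)\dot s+\frac12(s+s^3)=0$.

We use Liénard's theorem [15, Section 3.8]. Let $F_1,F_2$ be odd $C^1$ functions with $sF_2(s)>0$ for $s\ne0$ and $F_1'(0)<0$. Assume that $F_1$ has a single positive zero, beyond which it increases to infinity. Then $\ddot s+F_1'(s)\dot s+F_2(s)=0$ has exactly one nonconstant periodic orbit, and this orbit is asymptotically stable.

The theorem applies with $F_1=s^3-\frac52s$. Call the orbit $(w^*,s^*)$ and its period $T$. Since (10) is odd, uniqueness shows that a shift by $T/2$ changes the sign of the orbit. We choose the time origin so that $s^*(0)=0$. Then $\dot s^*(0)\ne0$.

Evaluating (10) at the extrema gives $\max w^*\le2\max s^*$, and then $\max s^*\le\sqrt7$. The maximum of $s^*$ is reached once per period, because it determines the point $(s,\dot s)$.

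Use the phase $\theta=\frac32+6t/T$. Let $S(\theta)$ be the translate of $s^*/\max s^*$ with $S(0)=1$. Then $S(\theta+3)=-S(\theta)$, and $|S|<1$ outside $3\mathbb Z$. Put

$$v_\pm=\zeta_\pm(2S(2)),\qquad v_0=\zeta_-(2S(-2)).$$

Fix $\delta_0>0$ such that the closed $\delta_0$-neighborhoods of $2S(\pm2)$ lie in $(-2,2)$, and such that $\zeta_+$ and $\zeta_-$ vary by at most $1/(8\Delta)$ on each of them.

Append to (10) the delay line

$$\dot y_j=L(y_{j-1}-y_j),\qquad1\le j\le L'=\lceil LT\rceil,\qquad y_0=s.\tag{11}$$

This is a stable linear filter, so (10)–(11) has an asymptotically stable periodic orbit $\mathcal O$. On it, $y_j^*$ is the convolution of $s^*$ with a gamma law of mean $j/L$ and variance $j/L^2$. Hence $y_j^*(t)=s^*(t-j/L)+O(L^{-1/2})$.

For $\ell=0,1,2$, we can thus choose an index $j_\ell$ such that

$$p_\ell=y_{j_\ell}/\bar y_\ell,\qquad\bar y_\ell=\max y_{j_\ell}^*\le\sqrt7,$$

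takes on $\mathcal O$ the values $p_\ell^*(\theta)=S(\theta-2\ell)+O(L^{-1/2})$. The extreme values of $p_\ell^*$ are exactly $\pm1$.

For an integer $k$, call the phase interval $(k-\omega,k+\omega)$ *window $k$*. It is a *write window* of layer $\ell$ if $k\equiv2\ell\pmod6$, and an *erase window* of that layer if $k\equiv2\ell+3\pmod6$. Fix $\omega\le1/8$ small, then $L$ large, so that:

- **(W1)** $p_\ell^*>1/2$ on the write windows of layer $\ell$, $p_\ell^*<-1/2$ on its erase windows, and $\sup|p_\ell^*|<1$ elsewhere;
- **(W2)** if $|\theta-2\ell|\le2\omega$, then $|2p_{\ell\mp1}^*(\theta)-2S(\pm2)|\le\delta_0/2$.

*4) The vector field:* The control variables are $w,s,y_1,\dots,y_{L'},e_+,e_-$. The last two load the word. Put $e_i=e_+$ for the gates $(j,X_j)$ of layer 0, and $e_i=e_-$ for the other gates and for the flag. The field $Z$ consists of (11) and

$$\begin{aligned}
\dot w&=-w/2-s-10(z_\star+1),&\dot s&=3s-s^3+2w,\\
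\dot e_\pm&=-\sqrt\Lambda\,e_\pm,&\dot z_i&=\Lambda(3z_i-z_i^3+u_i+10e_i).
\end{aligned}$$

For the flag, $u_\star=2+\iota z_{\rm acc}$. For a gate $i$ of layer $\ell$,

$$u_i=2p_\ell+J\big(D_i+B(p_\ell-1)\big),\tag{12}$$

$$D_i=\sum_{j\in\operatorname{in}(i)}(z_j-v_-)+\sum_{j\in\operatorname{out}(i)}(z_j-v_0)-\big(n_i-\tfrac12\big)(v_+-v_-).$$

At $\xi^0$, the clock $(w,s,y)$ is at the point of $\mathcal O$ of phase $3/2$, $e_\pm=\pm1$, and all relays are at $0$. Item (a) is immediate.

Let $\bar y=\min_\ell\bar y_\ell$, and choose $\bar z\ge3$ with $\bar z^3-3\bar z\ge17+16/\bar y$. Define $\mathcal Q$ by

$$|w|\le100,\quad|s|\le7,\quad|y_j|\le7+j/L',\quad|e_\pm|\le\tfrac32,\quad|z_\star|\le3,\quad|z_i|\le\bar z\ \text{ for gates}.$$

Let $B\ge1$ bound all $|D_i|$ on $\mathcal Q$. The remaining constants are chosen in the following order.

- Take $J>0$ so small that $JB\le1/2$, $J\Delta\le1$, $4BJ\le\delta_0/2$, and $|u_i-2p_\ell|\le1$ on $\mathcal Q$. Require also that $2|p_\ell^*|+4BJ<2$ outside the windows of layer $\ell$.
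- Take $\delta_1\in(0,1)$ with the following property. Every $20\delta_1$-solution of (10)–(11) starting within $\delta_1$ of $\mathcal O$ has a phase $\theta(t)$ satisfying
$$3/T\le\dot\theta\le12/T,\qquad|p_\ell-p_\ell^*(\theta)|\le J/20,\tag{13}$$
and along it the right side of (10) has sup norm at least $20\delta_1$.
- Take $\iota>0$ with $\iota\le J/2$, $4\iota\bar z\le\delta_1^2$ and $\iota(1+1/\bar y)\le1/4$.
- Take $\Lambda$ large, and finally $\eta$ and $c_0$ small.

To see that $\delta_1$ exists, choose a small radius and a time after which exact solutions starting within that radius of $\mathcal O$ are within half of it. Gronwall's inequality, applied on successive time intervals, then keeps sufficiently accurate approximate solutions in any prescribed neighborhood of $\mathcal O$. Projection onto $\mathcal O$ defines the phase, and the field (10) does not vanish on $\mathcal O$.

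*5) Items (b) and (c):* The field points strictly inward on the faces of $\mathcal Q$. For $w$, $s$ and $z_\star$, this follows from $50>7+40$, from $7^3-21>200$, and from $18>17+\iota\bar z$. For the gates it follows from the choice of $\bar z$, and for $y_j$ and $e_\pm$ it is clear. This proves (b).

Let $\mathcal Q_\infty$ be the part of $\mathcal Q$ where $s\le-4$, $z_\star\ge3/2$, and $z_i\le-2$ for all gates. Take

$$\pi_w=10,\quad\pi_s=1,\quad\pi_{y_j}=1+j/L',\quad\pi_{e_\pm}=0.01,\quad\pi_\star=0.1,$$

and give the gates the weight $\bar\pi=1+1/\bar y$. For these six kinds of variables, the sums in (c) are respectively at most

$$-3,\quad-25,\quad-L/L',\quad-0.01\sqrt\Lambda,\quad\Lambda(-0.275+\iota\bar\pi),\quad\Lambda(-8\bar\pi+5/\bar y+0.1).$$

All are negative, which proves (c).

*6) Loading the word:* Consider an $\eta$-solution as in (d). The actual drive $\hat u_i$ of a relay is $u_i+10e_i$, up to an error $\eta/\Lambda$. Also, $e_\pm(t)=\pm e^{-\sqrt\Lambda t}+O(\eta)$.

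Put $t_0=\Lambda^{-1/4}$. On $[0,t_0]$, the clock moves by $O(t_0)$, with a constant independent of $\Lambda$. Its phase stays near $3/2$, outside all windows. Hence $|u_i|$ stays below $2$ by a fixed margin for every gate.

On $[0,\Lambda^{-1/2}/2]$, we have $10|e_\pm|\ge5$. By (R2), each relay becomes high if $e_i=e_+$, and low otherwise. By (R1), it keeps that state until $t_0$. For the flag, we use here that $z_{\rm acc}$ is low, so that $u_\star\le2-\iota$.

For $\Lambda$ large and $\eta$ small,

$$|\hat u_i-u_i|\le\iota/2\le J/4\qquad\text{for all }t\ge t_0/2.\tag{14}$$

On $[t_0/2,t_0]$, the drive of the flag lies in $[2-\delta_1^2/2,2]$. Since $\zeta_-(2-\delta_1^2/2)>-1-\delta_1/2$, property (R3) gives $-1-\delta_1<z_\star(t_0)\le-1$.

Next, $3z-z^3+2=(z+1)^2(2-z)$. For $t\ge t_0$, (14) therefore shows that

$$\dot z_\star\ge\Lambda\delta_1^2/8\quad\text{whenever }z_\star\le3/2\text{ and }|z_\star+1|\ge\delta_1.\tag{15}$$

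Let $t_1\le\infty$ be the first time after $t_0$ at which $z_\star=-1+\delta_1$. By (15), $|z_\star+1|\le\delta_1$ on $[t_0,t_1)$. On that interval, the clock is a $20\delta_1$-solution of (10)–(11), so (13) holds.

*7) Running the automaton:* On $[t_0,t_1)$, relations (12)–(14) give $|\hat u_i-2p_\ell^*(\theta)|\le4BJ$ for gates of layer $\ell$. By (W1) and (R1), a low gate can leave its state only in a write window of its layer, and a high gate only in an erase window.

Each erase window contains a phase interval of fixed length on which $p_\ell\le-1+J/10$. There, (12) and (14) give

$$\hat u_i\le-2+\frac J5+J\Big(-B+\frac{BJ}{10}\Big)+\frac J4\le-2-\frac J2.$$

By (R2), the whole layer ends low.

Now consider a write window $k$ of layer $\ell$. Suppose that, at phase $k-2\omega$, layers $\ell$ and $\ell+1$ are low, and each gate of layer $\ell-1$ is low or high. Layers $\ell\pm1$ keep their states through the window. By (W2) and (R3), throughout the window, each gate of layer $\ell-1$ is within $1/(4\Delta)$ of $v_-$ or $v_+$, according to its state. Each gate of layer $\ell+1$ is within $1/(4\Delta)$ of $v_0$.

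Since $v_+-v_-\ge2$, we get $D_i\ge3/4$ if at least $n_i$ inputs of $i$ are high, and $D_i\le-3/4$ otherwise. In the first case, on a phase interval of fixed length where $p_\ell\ge1-J/10$,

$$\hat u_i\ge2-\frac J5+J\Big(\frac34-\frac{BJ}{10}\Big)-\frac J4\ge2+\frac J4,$$

so the gate ends high. In the second case, $p_\ell\le1+J/10$ gives $\hat u_i\le2-J/4$ throughout the window, so the gate stays low. Each gate thus takes its correct value.

At time $t_0$, layer 0 encodes $X$ and the other layers are low. Windows $2,\dots,7$ successively write layer 1, erase layer 0, write layer 2, erase layer 1, write layer 0 and erase layer 2. The supposition above holds before each write window. By induction, as long as $t<t_1$, window $6k$ writes $X^k$ into layer 0.

In particular, $z_{\rm acc}$ stays low until phase $6\mathcal T(X)-\omega$. By (R1), so does the flag. With (13), this gives $t_1\ge T\,\mathcal T(X)/3$.

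On $[t_0,t_1)$, the choice of $\delta_1$ gives $\max(|Z_w|,|Z_s|)\ge10\delta_1$. On $[0,t_0]$, $Z_s$ is close to $\dot s^*(0)\ne0$. This proves the first assertion of (d).

*8) Stopping the clock:* Assume $\mathcal T(X)<\infty$. If $t_1$ were infinite, $z_{\rm acc}$ would be high during a phase interval of length at least 2. The flag would then have drive at least $2+\iota/2$, and would become high by (R2), a contradiction. Thus $t_1<\infty$. By (15), $z_\star\ge3/2$ for all large $t$.

From then on, $\dot w\le-w/2-18+\eta$, so eventually $w\le-35$. Since $3s-s^3\le52$ for $s\ge-4$, eventually $s\le-4$. For $\eta$ small, (11) then gives $y_j\le-3.9$ for all $j$ and all large $t$.

Hence $p_\ell\le-1.4$, and all gates have drive at most $-2.5$. Since $3z-z^3\le2$ for $z\ge-2$, all gates eventually satisfy $z_i\le-2$. The solution then remains in $\mathcal Q_\infty$. ∎

### C. Proof of Proposition III.1

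Let $q_k=\mathbf c_k^H\mathbf M^{-1}\mathbf c_k$. By (9), the negative log-likelihood per vector is, up to a constant,

$$\mathcal L(\mathbf M)=\mathcal L_0(\mathbf M)+\frac1K\sum_k\psi_m\Big(\ln\frac{q_k}m\Big),\qquad\mathcal L_0(\mathbf M)=\ln|\mathbf M|+\frac mK\sum_k\ln q_k.$$

We have $\psi_m\ge-\ln\max k_m\ge-\ln m$. For a set $I$ of $m$ indices, let $\mathbf C_I$ be the matrix with columns $\mathbf c_k$, $k\in I$. Hadamard's inequality gives $|\mathbf M|\prod_{k\in I}q_k\ge|\det\mathbf C_I|^2$. Averaging the logarithms over $I$, we obtain

$$\mathcal L\ge2\min_I\ln|\det\mathbf C_I|-\ln m>-\infty.\tag{16}$$

By Hölder's inequality, $-\ln h_m$ is concave. Hence, for every positive definite $\mathbf M'$,

$$\mathcal L(\mathbf M')-\mathcal L(\mathbf M)\le\ln\frac{|\mathbf M'|}{|\mathbf M|}+\operatorname{Tr}\big((\mathbf M'^{-1}-\mathbf M^{-1})f_{\mathbf C}(\mathbf M)\big).\tag{17}$$

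Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $\mathbf M_n^{-1}f_{\mathbf C}(\mathbf M_n)$. For the iteration of $f_{\mathbf C}$, (17) gives

$$\mathcal L(\mathbf M_n)-\mathcal L(\mathbf M_{n+1})\ge\sum_a(\nu_a-1-\ln\nu_a)\ge\tfrac14\min(r_n^2,1).$$

Together with (16), this shows that $r_n\to0$.

For the samples of Theorem III.2, the bound (16) is at least $-m^{O(1)}$, because the entries are rationals with polynomially many bits. Moreover, $\mathcal L(\mathbf M_0)\le m^{O(1)}$, because $|\mathbf M_0|\le1$ and the ratios $q_k/m$ at $\mathbf M_0$ lie in a fixed compact subset of $(0,\infty)$. Thus only $m^{O(1)}$ steps can have $r_n\ge1/m$.

For the determinant normalization and $n\ge1$, the right side of (17) equals $m(\prod_a\nu_a)^{1/m}-\sum_a\nu_a$. This is negative unless $\mathbf M_{n+1}=\mathbf M_n$. Under $(H1)$, the sublevel sets of $\mathcal L_0$ in $\{|\mathbf M|=1\}$ are compact ([3]; see [1, Section IV]). The same is then true for $\mathcal L$. The orbit is therefore relatively compact, and all its limit points are fixed points. Hence $r_n\to0$. ∎
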